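# The Price of Egocentric Exploitation in Federated High-Dimensional Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a teamwork–selfish federation, $M$ clients share what they learn from prescribed exploration and keep their exploitation data private. We determine the minimax regret under this restriction for sparse linear contextual bandits with margin exponent $\alpha$. For fixed sparsity, our bounds match up to constants in $M$, the horizon and the dimension. Over long horizons, the regret is linear in $M$ when $\alpha\le1$. It scales as $M^{2/(1+\alpha)}$ when $1<\alpha<\infty$, and it is logarithmic in $M$ only under a hard margin. We then ask whether the server can learn when to stop exploring without knowing $\alpha$. One stopping rule is minimax optimal for all $\alpha\le2$ at once, with no logarithmic loss. No policy is optimal for two different exponents in $[2,\infty]$. We find the full Pareto frontier of regret exponents on $\alpha>1$.

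## 1 Introduction

Federated bandits let several decision makers learn a common reward model. `Fedego Lasso` (Anonymous; see also Wang et al., 2022) proposes a distinctive privacy rule for this setting. In *teamwork* steps, a client pulls a prescribed arm regardless of its context, and the outcome may inform everyone. In *selfish* steps, the client personalizes its decision, and the outcome informs nobody else. For example, hospitals might pool the results of a randomized trial but never the records of routine care.

This raises two questions. What does the rule cost when the best possible policy is used? Can the server tell how much teamwork is needed when it never sees a selfish step?

Both answers depend on the margin exponent $\alpha$, which measures how rare near-ties between arms are.

Table 1: Total regret of $M$ clients in dimension $d$, for fixed sparsity $s$ and horizon $T\ge T_\alpha=M^{2/(1+\alpha)}s^2\log d$.

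| Result | Shared data | Margin | Regret |
|---|---|---|---|
| `Lasso Bandit` on each client (Bastani & Bayati, 2020) | none | $\alpha=1$ | $O(M\log^2(dT))$ |
| `Fedego Lasso`, as stated (see Section 1.1) | teamwork | $\alpha=1$ | $O(\log M\log^2(dT))$ |
| This work | teamwork | $\alpha<1$ | $\Theta(M(\log d)^{(1+\alpha)/2}T^{(1-\alpha)/2})$ |
| This work | teamwork | $\alpha=1$ | $\Theta(M\log d+M\log(T/T_1))$ |
| This work | teamwork | $1<\alpha<\infty$ | $\Theta(M^{2/(1+\alpha)}\log d+\log T)$ |
| This work | teamwork | $\alpha=\infty$ | $\Theta(\log(dMT))$ |

The following heuristic explains the rates for $\alpha>1$. Collecting $n$ teamwork samples costs order $n$ and leaves an error of $n^{-1/2}$. Each client then needs about $n$ private steps to improve on that error, and loses $n^{-(1+\alpha)/2}$ per step. The two costs balance at $n=M^{2/(1+\alpha)}$.

The teamwork sample contains about $n^{1-\alpha/2}$ near-ties. When $\alpha>2$, the server therefore typically sees none of the contexts on which its clients will make mistakes.

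**Major Contributions.**

(i) **Minimax regret.** We prove the rates in Table 1 and their short-horizon counterparts (Theorems 3.4 and 4.1). The lower bounds allow adaptive schedules and the publication of all raw teamwork data.

(ii) **The `FedStop` algorithm.** A stopping rule based on the Laplace transform of the estimated gaps attains the minimax rate simultaneously for all $\alpha\in[0,2]$ (Theorem 3.4).

(iii) **A barrier at $\alpha=2$.** We characterize the achievable regret exponents when $\alpha$ is unknown (Theorem 4.3). In particular, regret $M^{o(1)}$ under a hard margin forces worst-case regret at least $M^{1-o(1)}$ at every finite $\alpha$.

### 1.1 Related works

**Federated bandits.** Huang et al. (2021) and, in the sparse case, Barghi et al. (2023) allow messages computed from adaptively chosen actions. Babaioff et al. (2014) prove a $T^{2/3}$ lower bound for a single learner that cannot learn from its exploitation rounds. Our model lies between these two, since exploitation data are usable but only by their owner.

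**Lasso bandits.** Forced sampling followed by screening is due to Goldenshluger & Zeevi (2013) and Bastani & Bayati (2020). Li et al. (2021) and Lee et al. (2025) treat general margins for one learner with a shared parameter. At $\alpha=1$, their upper bounds contain the product $\log d\log T$. Ariu et al. (2022) obtain a sum through support recovery, with a bound depending on the smallest nonzero coefficient.

**Unknown margins.** A single online learner can adapt to $\alpha$ at no cost (Perchet & Rigollet, 2013). The work closest to our second question is Jiang & Ma (2025), who show that a bounded number of batches makes adaptation polynomially costly in nonparametric bandits. Their barrier disappears with order $\log\log T$ batches. Ours persists under unlimited interaction and has a threshold in $\alpha$.

**Comparison with `Fedego Lasso`.** Theorem 3.6 of Anonymous states a bound logarithmic in $M$. However, Assumption 2.2 there requires a probability to be at least $Mp_*$, so $p_*\le1/M$, and the hidden constant contains $p_*^{-3}$. We show that polynomial dependence on $M$ cannot be removed. For $\alpha=1$, fixed $s,d$ and $T=M^3$, every teamwork–selfish policy has worst-case regret $\Omega(M\log M)$.

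### 1.2 Notations and basic problem formulation

There are $M$ clients, $T$ rounds and $K\ge2$ arms. The steps $(t,m)\in[T]\times[M]$ are executed in lexicographic order. At each step, client $m$ receives a fresh context $X\sim P$ with $\|X\|_\infty\le1$. Pulling arm $k$ yields $\langle X,\beta_k\rangle$ plus independent, centered, $\sigma$-subGaussian noise. We assume $\|\beta_k\|_0\le s$ and $\|\beta_k\|_1\le b$. The regret is the expected sum, over all steps, of the best mean reward minus that of the pulled arm.

Throughout, $s\ge2$ and $d\ge\max(s^4,d_0)$ for an absolute constant $d_0$. Put

$$H=s^2\log d,\qquad e_n=\sqrt{H/n},$$

and assume $MT\ge H$. The symbols $\lesssim$, $c$ and $C$ hide dependence only on $K,\sigma,b$ and on the constants $h,\kappa,\alpha$ introduced below. Constants inside the algorithm do not depend on $\alpha$.

## 2 Egocentric federated decision making

### 2.1 Egocentric policies

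**Definition 2.1.** The *public history* consists of a random seed and the contexts, arms and rewards of all teamwork steps so far. A policy is *egocentric* if it satisfies two conditions.

1. Before each step, a function of the public history either declares a teamwork step and prescribes its arm, or declares a selfish step.
2. In a selfish step, the arm is a function of the public history, the client's own past and its current context.

`Fedego Lasso` is egocentric. For $M=1$, the definition imposes no restriction.

### 2.2 Statistical regularity conditions

Let $\Gamma(x)$ be the difference between the largest and second largest of the means $\langle x,\beta_k\rangle$.

**Assumption 2.2 (Margin).** For $0<u<h$, we have $\mathbb P(\Gamma(X)\le u)\le(u/h)^\alpha$. Here $\alpha\in[0,\infty]$, and the right side is zero for $\alpha=\infty$ (a *hard margin*).

**Assumption 2.3 (Arm optimality).** Let $U_k$ be the set of contexts on which arm $k$ beats all others by more than $h$. Each arm $k$ satisfies one of the following:

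(a) it is almost surely worse than the best arm by more than $h$;

(b) $\mathbb E[XX^\top\mathbf 1\{X\in U_k\}]\succeq\kappa I$.

Some arm has type (b), so $\mathbb E XX^\top\succeq\kappa I$. We take $\sigma\ge1$, $b\ge2$, $h\le1/8$ and $\kappa\le1/128$. Moving the constants in these directions only enlarges the class.

Write $R_\alpha(\pi)$ for the worst-case regret of $\pi$ over this class, and $R^*_\alpha$ for its infimum over egocentric policies. The class shrinks as $\alpha$ grows.

Unlike Anonymous, we count exact ties in the margin condition and use an eigenvalue bound in place of compatibility. Our lower-bound instances for $\alpha=1$ also satisfy that paper's assumptions, with $p_*=1/(4M)$.

## 3 `FedStop` algorithms

### 3.1 Teamwork–selfish sampling

Let $n_{\min}=\lceil C(H+s\log(MT))\rceil$ with $C$ large. The algorithm knows $M,T,s,\sigma,h,\kappa$. Its input is an integer $n_0\ge n_{\min}$, and its *levels* are $n_0,2n_0,4n_0,\dots$.

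**Algorithm 1: `FedStop`**

1. *Choose $N$.* The fixed variant sets $N=n_0$. The adaptive variant runs `GapTest`$(n)$ at successive levels, and $N$ is the first level at which the test stops.
2. *Teamwork.* Pull each arm $N$ more times. Apply `Est` to these fresh samples and broadcast the estimates $\tilde\beta_k$.
3. *Selfish.* Every client runs `EgoLearn` for all its remaining steps.

The algorithm halts whenever the horizon is reached.

### 3.2 Decision rules in the two modes

**A. `Est`: sparse estimation.** Given $n$ rows $(\mathbf X,y)$, let

$$\operatorname{Lasso}(A,\lambda)\in\arg\min_v\Big\{\tfrac1{2n}\|y-\mathbf Xv\|_2^2+\lambda\|v_{A^c}\|_1\Big\}.$$

Put $\lambda_i=2^i\cdot10\sigma\sqrt{\log d/n}$ and $\tau_n=64\lambda_0/\kappa$. For $i\ge1$, let $\hat v_i=\operatorname{Lasso}(\emptyset,\lambda_i)$. Let $\hat v_0=v^{(L)}$, where $L=1+\lceil\log H\rceil$, $v^{(0)}=0$ and

$$v^{(l+1)}=\operatorname{Lasso}\big(\{j:|v^{(l)}_j|>\tau_n\},\lambda_0\big).$$

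Output $\hat\beta=\hat v_i$ for the least $i\ge0$ such that $\|\hat v_i-\hat v_j\|_1\le2C_1s\lambda_j$ for all $j>i$. The constant $C_1$ is fixed in Section A. Only finitely many $\hat v_i$ are nonzero.

This procedure combines the multi-stage relaxation of Zhang (2010) with Lepski-type tuning (Chichignoud et al., 2016).

**Lemma 3.1.** *Suppose the rows are i.i.d., with $\|x\|_\infty\le1$ and $\mathbb Exx^\top\succeq\kappa I$. Let $y=\mathbf X\beta+\xi$, where $\|\beta\|_0\le s$ and the noise is as in Section 1.2. If $n\ge CH$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-cn/s}$ and the following properties.*

*(a) For all $u>0$,*
$$\mathbb P\Big(\mathcal E,\ \|\hat\beta-\beta\|_1>C\sqrt{(H+su)/n}\Big)\le e^{-u}.$$

*(b) For each fixed $z$ with $\|z\|_\infty\le1$,*
$$\mathbb E\big[\langle z,\hat\beta-\beta\rangle^4\mathbf 1_{\mathcal E}\big]\lesssim\big(s/n+s\tau_nw_n(\beta)\big)^2,\qquad w_n(\beta)=\sum_j|\beta_j|\mathbf 1\{|\beta_j|\le3\tau_n\}.$$

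*Proof.* See Section A. Part (b) is needed only at $\alpha=1$.

**B. `GapTest`$(n)$: stopping the teamwork.** Pull each arm $n$ times and apply `Est`. Let $\hat\Gamma$ be the gap function of the resulting estimates. Take $n$ further teamwork steps, with contexts $x_1,\dots,x_n$. Stop if

$$\hat q_n:=\frac1n\sum_{i=1}^n\exp(-\hat\Gamma(x_i)/e_n)\ \le\ \omega_n:=\frac{n}{M\min(n,T)\,e_n}.$$

The statistic is a proxy for $q_n=\mathbb E\exp(-\Gamma(X)/e_n)$. The test stops when the clients' projected loss, $M\min(n,T)e_n\hat q_n$, is at most $n$.

**Lemma 3.2.** *At every level,*
$$\mathbb P(\text{test }n\text{ continues})\le\tfrac18+Cq_n/\omega_n,\qquad q_n\,\mathbb P(\text{test }n\text{ stops})\lesssim\omega_n+1/n.$$

*Proof.* See Section B. Estimation error only multiplies this statistic by a factor with bounded mean, so no logarithm is lost.

**C. `EgoLearn`: private exploitation.** Define the screen

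$$\hat K(x)=\{k:\langle x,\tilde\beta_k\rangle\ge\max_l\langle x,\tilde\beta_l\rangle-h/2\}.$$

Number a client's selfish steps $j=1,2,\dots$.

- For $j\le N$, the client pulls $\arg\max_k\langle x_j,\tilde\beta_k\rangle$.
- For $n<j\le2n$, where $n\ge N$ is a level, it pulls $\arg\max_{k\in\hat K(x_j)}\langle x_j,\hat\beta_{k,n}\rangle$.

Here $\hat\beta_{k,n}$ is `Est` applied to the client's first $n$ selfish rows, after replacing by zero every row with $\hat K(x_i)\ne\{k\}$.

**Lemma 3.3.** *Conditionally on $N$, a selfish step whose estimates use $n$ rows has expected regret $\lesssim r_n+1/(MT)$. One may always take $r_n=e_nq_n$. If $\alpha=\infty$, one may take $r_n=0$. If $\alpha=1$, one may take*
$$r_n=\bar e_n^{\,2}:=s/n+s\tau_n\sum_kw_n(\beta_k).$$

*Proof.* See Section B. Freezing the screen makes the private rows conditionally i.i.d.

### 3.3 Clients–server communication

`Est` depends on the data only through $\mathbf X^\top\mathbf X$ and $\mathbf X^\top y$. These quantities and $\hat q_n$ are sums over clients, so the server needs only aggregates. The fixed variant aggregates once, and each test adds two aggregations. A message has $O(Kd^2)$ entries, which is more than in `Fedego Lasso`. We do not optimize message size.

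### 3.4 Regret guarantee

Define
$$T_\alpha=HM^{\frac2{1+\alpha}},\qquad N_\alpha=\min\Big\{T_\alpha,\ H(MT/H)^{\frac2{3+\alpha}}\Big\}.$$
Put $N_\infty=H$ and $\Psi_\infty=H+s\log(MT)$. For finite $\alpha$, put

$$\Psi_\alpha=\begin{cases}H(MT/H)^{2/(3+\alpha)},&T\le T_\alpha,\\ MH^{(1+\alpha)/2}T^{(1-\alpha)/2},&T>T_\alpha,\ \alpha<1,\\ MH+Ms\log(T/T_1),&T>T_\alpha,\ \alpha=1,\\ HM^{2/(1+\alpha)}+s\log T,&T>T_\alpha,\ \alpha>1.\end{cases}$$

**Theorem 3.4.**

*(i) For each $\alpha\in[0,\infty]$, the fixed variant with $n_0=\lceil N_\alpha\rceil+n_{\min}$ has $R_\alpha\lesssim\Psi_\alpha$.*

*(ii) The adaptive variant with $n_0=\lceil N_2\rceil+n_{\min}$ has $R_\alpha\lesssim\Psi_{\min(\alpha,2)}$ for every $\alpha\in[0,\infty]$.*

*(iii) For any $n_0\ge n_{\min}$ and $1<\alpha<\infty$, the adaptive variant satisfies*
$$R_\alpha\lesssim n_0+\Psi_\alpha+MH\min\{n_0^{-1/\alpha},e_{n_0}\}^{\alpha-1},\qquad R_\infty\lesssim n_0+N_\alpha.$$

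*Proof.* See Section C.

## 4 Lower bounds and the adaptation frontier

**A. Known margin.**

**Theorem 4.1.** *For every $\alpha\in[0,\infty]$,*
$$\Psi_\alpha/s^2\ \lesssim\ R^*_\alpha\ \lesssim\ \Psi_\alpha.$$
*Suppose further that $0<\alpha<\infty$ and $\min(M,MT/H)\ge s^{2+6/\alpha}$. If $\alpha>1$, suppose also that $s\log T\le T_\alpha$. Then $R^*_\alpha\asymp\Psi_\alpha$, including the dependence on $s$.*

*Proof.* See Section D.

For $\alpha<1$ and $T>T_\alpha$, the rate $\Psi_\alpha$ equals $M$ times the single-client rate. The same holds up to constants for $\alpha=1$ and $T\ge T_1^2$. In these regimes, for fixed $s$, egocentric federation does not improve on the worst-case rate of isolated clients. By contrast, pooling all data gives one learner with horizon $MT$, whose regret is $O(H+s\log(MT))$ for every $\alpha\ge1$.

**B. Unknown margin.**

**Theorem 4.2.** *There is a hard-margin instance $\nu_0$ with the following property. Let $1<\alpha<\infty$, $R_0\ge1$ and $T\ge R_0^{2/\min(\alpha,2)}$. Every egocentric policy $\pi$ with regret at most $R_0$ on $\nu_0$ has*
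$$R_\alpha(\pi)\gtrsim M\,R_0^{-(\alpha-1)/\min(\alpha,2)}.$$

*Proof.* See Section E.

Now fix $s,d$ and let $T=M^3$. The *exponent profile* of a sequence of egocentric policies $\pi_M$ is

$$f(\alpha)=\limsup_{M\to\infty}\frac{\log R_\alpha(\pi_M)}{\log M},\qquad1<\alpha\le\infty.$$

For $a\in[0,1]$, define $f_a(\infty)=a$ and

$$f_a(\alpha)=\max\Big\{a,\ \frac2{1+\alpha},\ 1-\frac{a(\alpha-1)}{\min(\alpha,2)}\Big\}.$$

**Theorem 4.3 (Pareto frontier).** *Every profile satisfies $f\ge f_a$ with $a=\min(f(\infty),1)$. The adaptive variant with $n_0=\lceil M^a\rceil+n_{\min}$ has profile exactly $f_a$. Moreover, if $2\le\alpha<\alpha'\le\infty$, no sequence of policies attains the minimax exponent at both $\alpha$ and $\alpha'$.*

*Proof.* See Section E.

The choice $a=2/3$ gives the profile $\max\{2/3,\,2/(1+\alpha)\}$, in agreement with Theorem 3.4(ii). The choice $a=0$ gives exponent $1$ at every finite $\alpha>1$.

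**Remark 4.4 (Synchronous rounds).** If messages pass only between rounds, all our lower bounds still hold. The first round is then played without data and costs $\Omega(M)$. The fixed variant can finish its last teamwork round at an extra cost of $O(M)$. For fixed $s$, the synchronous minimax regret is therefore $\Theta(M+\Psi_\alpha)$. Rates sublinear in $M$ require clients to act in sequence.

## 5 Conclusion

Keeping exploitation data private has a polynomial cost in the number of clients at every finite margin exponent. A single stopping rule finds the right amount of teamwork for all $\alpha\le2$. Beyond that threshold, the relevant contexts are too rare for the server to observe, and a policy must choose which margin to favor. The exact dependence on $s$ outside the range of Theorem 4.1 remains open, as does the smallest sufficient message size.

## References

Anonymous. Federated high-dimensional online decision making. Manuscript under review.

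K. Ariu, K. Abe and A. Proutière. Thresholded Lasso bandit. *ICML*, 2022.

M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM J. Comput.*, 2014.

H. Barghi, X. Cheng and S. Maghsudi. Cooperative thresholded Lasso for sparse linear bandit. arXiv:2305.19161, 2023.

H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. *Oper. Res.*, 2020.

P. Bellec, G. Lecué and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.

M. Chichignoud, J. Lederer and M. Wainwright. A practical scheme and fast algorithm to tune the Lasso with optimality guarantees. *JMLR*, 2016.

O. Collier, L. Comminges and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 2017.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

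A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.

R. Huang, W. Wu, J. Yang and C. Shen. Federated linear contextual bandits. *NeurIPS*, 2021.

R. Jiang and C. Ma. The adaptivity barrier in batched nonparametric bandits. arXiv:2511.03708, 2025.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

H. Lee, T. Hwang and M. Oh. Lasso bandit with compatibility condition on optimal arm. *ICLR*, 2025.

K. Li, Y. Yang and N. Narisetty. Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. arXiv:2109.11612, 2021.

R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields*, 2016.

V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. *Ann. Statist.*, 2013.

C.-H. Wang, W. Li, G. Cheng and G. Lin. Federated online sparse decision making. arXiv:2202.13448, 2022.

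T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *JMLR*, 2010.

## A Proof of Lemma 3.1

Write $\|v\|_n^2=\|\mathbf Xv\|_2^2/n$.

**Step 1. Two uniform inequalities.** We use Maurey's sampling argument. Oliveira (2016) and Bellec et al. (2018) give inequalities of the same form.

Let $V_m$ be the set of sums of $m$ signed basis vectors, so $|V_m|\le(2d)^m$. Given $v\neq0$, draw $m$ indices independently with probabilities $|v_j|/\|v\|_1$. Let $\tilde v$ be $\|v\|_1/m$ times the sum of the corresponding basis vectors, signed as in $v$. Then
$$\mathbb E\tilde v=v,\qquad\mathbb E\|\tilde v\|_n^2\le\|v\|_n^2+\|v\|_1^2/m.$$

Take $m=\lceil1568s/\kappa\rceil$. For $v\in V_m$, we have $\langle x,v\rangle^2\le m\|v\|_2^2\le(m/\kappa)\mathbb E\langle x,v\rangle^2$. Chernoff's bound gives $\|v\|_n^2\ge\frac\kappa2\|v\|_2^2$ except with probability $e^{-\kappa n/(8m)}$.

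Let $\mathcal E$ be the event that this holds throughout $V_m$. For $n\ge CH$, a union bound gives $\mathbb P(\mathcal E^c)\le e^{-cn/s}$. On $\mathcal E$, averaging over $\tilde v$ gives

$$\tfrac\kappa2\|v\|_2^2\le\|v\|_n^2+\|v\|_1^2/m\qquad\text{for all }v.\tag{1}$$

Condition from now on on a design in $\mathcal E$. Put $G=\mathbf X^\top\xi/n$ and $\Lambda_u=2\sigma\sqrt{2(\log(2d)+u/s)/n}$. With probability at least $1-e^{-u}$, every $v\in V_s$ satisfies $\langle G,v\rangle\le\frac12\Lambda_u\sqrt s\|v\|_n$. Averaging over $\tilde v$, now with $s$ draws, gives

$$\langle G,v\rangle\le\tfrac12\Lambda_u\big(\sqrt s\|v\|_n+\|v\|_1\big)\qquad\text{for all }v.\tag{2}$$

**Step 2. Ordinary Lasso.** Suppose (2) holds and $\lambda\ge\Lambda_u$. Let $\Delta=\operatorname{Lasso}(\emptyset,\lambda)-\beta$. Comparing objective values gives
$$\|\Delta\|_n^2+\lambda\|\Delta\|_1\le\lambda\sqrt s\|\Delta\|_n+4\lambda\sqrt s\|\Delta\|_2.$$
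By (1), $4\sqrt s\|\Delta\|_2\le4\sqrt{2s/\kappa}\,\|\Delta\|_n+\|\Delta\|_1/7$. Hence $\|\Delta\|_1\lesssim s\lambda$.

**Step 3. The multi-stage estimate.** Write $\lambda=\lambda_0$, $\tau=\tau_n$ and $w=w_n(\beta)\le3s\tau$. Let $B=\{j:|\beta_j|>3\tau\}$. By (1), $\mathbf X_B^\top\mathbf X_B\succeq(\kappa n/4)I$.

Define $\beta^\circ$ by adding $(\mathbf X_B^\top\mathbf X_B)^{-1}\mathbf X_B^\top\xi$ to the coordinates of $\beta$ in $B$. Then $G^\circ=\mathbf X^\top(y-\mathbf X\beta^\circ)/n$ vanishes on $B$. The coordinates of $G^\circ$ and of $\beta^\circ-\beta$ are subGaussian, with variance proxies $\sigma^2/n$ and $4\sigma^2/(\kappa n)$ respectively. Thus, except with probability $d^{-8}$,

$$\|G^\circ\|_\infty\le\lambda/2,\qquad\|\beta^\circ-\beta\|_\infty\le\tau.\tag{3}$$

Assume (3). Let $A_l=\{j:|v_j^{(l)}|>\tau\}$ and $k_l=|A_l\triangle B|$, so $k_0\le s$. Suppose $k_l\le20s$, and put $\Delta=v^{(l+1)}-\beta^\circ$. Comparing objective values gives
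$$\tfrac12\|\Delta\|_n^2\le\langle G^\circ,\Delta\rangle+\lambda\big(\|\beta^\circ_{A_l^c}\|_1-\|v^{(l+1)}_{A_l^c}\|_1\big).$$
Coordinate $j$ contributes to the right side as follows:

- zero, if $j\in A_l\cap B$;
- at most $\lambda|\Delta_j|$, if $j\in A_l\triangle B$;
- at most $2\lambda|\beta_j|-\lambda|\Delta_j|/2$, otherwise.

Therefore
$$\|\Delta\|_n^2+\lambda\|\Delta_{(A_l\cup B)^c}\|_1\le2\lambda\sqrt{k_l}\,\|\Delta\|_2+4\lambda w.$$
Since $|A_l\cup B|\le21s$, it follows that $\|\Delta\|_1\le14\sqrt s\|\Delta\|_2+4w$. Consequently $\|\Delta\|_1^2/m\le\frac\kappa4\|\Delta\|_2^2+\frac\kappa{16}\tau w$.

Substituting into (1), with $\lambda=\kappa\tau/64$, gives $\|\Delta\|_2^2\le\frac\tau8\sqrt{k_l}\|\Delta\|_2+\frac12\tau w$. Hence
$$\|\Delta\|_2^2\le\tau^2k_l/64+\tau w.$$

Each $j\in A_{l+1}\triangle B$ either has $|\Delta_j|>\tau/2$, or lies outside $B$ and has $|\beta_j|>\tau/2$. Thus
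$$k_{l+1}\le4\|\Delta\|_2^2/\tau^2+2w/\tau\le k_l/16+6w/\tau\le20s.$$
By induction, $k_{L-1}\le s/H+7w/\tau$. The bounds above then give

$$\|\hat v_0-\beta^\circ\|_1^2\lesssim1/n+s\tau w,\qquad\|\hat v_0-\beta\|_1\lesssim s\lambda_0.\tag{4}$$

**Step 4. Selection.** Let $C_1$ exceed the constants in Step 2 and in the second bound of (4). On (2), let $i_*$ be the least $i\ge1$ with $\lambda_i\ge\Lambda_u$. This index satisfies the selection criterion, so the selected index is at most $i_*$. Therefore
$$\|\hat\beta-\beta\|_1\le3C_1s\lambda_{i_*}\lesssim\sqrt{(H+su)/n},$$
which proves (a).

For $u=8\log d$, we have $\Lambda_u\le\lambda_0$. Then (2) and (3) together imply $\hat\beta=\hat v_0$. The variable $\langle z,\beta^\circ-\beta\rangle$ has variance proxy $4\sigma^2s/(\kappa n)$. Combined with (4), this gives (b) on that event.

The remaining event has probability at most $2d^{-8}$. By (a) and Cauchy–Schwarz, it contributes $\lesssim d^{-4}e_n^4\le n^{-2}$. ∎

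## B Proofs of Lemmas 3.2 and 3.3

Consider at most $K$ estimates to which Lemma 3.1 applies. Set $D=2\max_k\|\hat\beta_k-\beta_k\|_1/e_n$ if all their events $\mathcal E$ hold, and $D=0$ otherwise. Part (a) gives $\mathbb P(D>C\sqrt{1+u})\le Ke^{-u}$, so

$$\mathbb Ee^{2D}\lesssim1.\tag{5}$$

Some event $\mathcal E$ fails with probability at most $\delta_n=Ke^{-cn/s}$. For $n\ge n_{\min}$, we have $\delta_n\le\min\{1/8,\,1/(MT),\,C/n\}$.

**Proof of Lemma 3.2.** Let $q^\circ$ be the test statistic computed with the true gaps. It is independent of $D$, with mean $q_n$ and variance at most $q_n/n$. When the events $\mathcal E$ hold, $|\hat\Gamma-\Gamma|\le De_n$, so
$$e^{-D}q^\circ\le\hat q_n\le e^Dq^\circ.$$
Markov's inequality and (5) give the first claim.

If the test stops, then some $\mathcal E$ fails, or $q^\circ\le q_n/2$, or $e^D\ge q_n/(2\omega_n)$. These events have probabilities at most $\delta_n$, $4/(nq_n)$ and $C\omega_n/q_n$ respectively. Multiplying by $q_n\le1$ gives the second claim. ∎

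**Proof of Lemma 3.3.** The samples used for $\tilde\beta_k$ are fresh given $N$. Lemma 3.1(a) with $u=cN/s$ shows that $\max_k\|\tilde\beta_k-\beta_k\|_1<h/4$, except with probability $1/(MT)$. On this event, $\hat K(x)$ contains every best arm, contains only arms of type (b), and equals $\{k\}$ on $U_k$.

Condition on such a screen. The rows $x_j\mathbf 1\{\hat K(x_j)=\{k\}\}$ are i.i.d., and arm $k$ is pulled whenever the indicator is one. For type (b) arms, their second moment is at least $\kappa I$. Lemma 3.1 therefore applies to all relevant private estimates. For the first $N$ selfish steps, apply it directly to $\tilde\beta_k$, without conditioning on the screen.

Outside events of probability $O(1/(MT))$, the regret at a fresh context $x$ is at most $Z\mathbf 1\{\Gamma(x)\le Z\}$. Here $Z=2\max_k|\langle x,\hat\beta_k-\beta_k\rangle|$, taken over the relevant estimates and set to zero if some $\mathcal E$ fails. Since $Z\le De_n$,
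$$Z\mathbf 1\{\Gamma(x)\le Z\}\le e_nDe^D\exp(-\Gamma(x)/e_n).$$
Independence and (5) give $r_n=e_nq_n$.

Let $\alpha=1$. Lemma 3.1(b) gives $\mathbb E[Z^4\mid x]\lesssim\bar e_n^{\,4}$, so the regret given $x$ is $\lesssim\min\{\bar e_n,\bar e_n^{\,4}/\Gamma(x)^3\}$. Use $\mathbb P(\Gamma\le u)\le u/h$ on the set $\{\Gamma\le\bar e_n\}$ and on the shells $\{2^i\bar e_n<\Gamma\le2^{i+1}\bar e_n\}$. The sum is $\lesssim\bar e_n^{\,2}$.

If $\alpha=\infty$, then $\Gamma\ge h$ almost surely, and the screen retains only the best arm. ∎

## C Proof of Theorem 3.4

**Step 1. Decomposition.** Extend the process past the horizon so that teamwork finishes and each client takes $T$ selfish steps. This only increases regret.

There are at most $(3K+2)N$ teamwork steps. A client uses estimates with $n$ rows only if $N\le n$, and then for at most $2\min(n,T)$ steps. By Lemma 3.3,

$$\text{Regret}\lesssim\mathbb EN+M\sum_{\text{levels }n}\min(n,T)\,r_n\,\mathbb P(N\le n).\tag{6}$$

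For finite $\alpha$, we have $q_n=\int_0^\infty\mathbb P(\Gamma\le te_n)e^{-t}dt\lesssim e_n^\alpha$. The number $N_\alpha$ solves $M\min(n,T)e_n^{1+\alpha}=n$, which is equivalent to $e_n^\alpha=\omega_n$. Also $n_{\min}+N_\alpha\lesssim\Psi_\alpha$, because $s\log H\lesssim H$ and logarithms are dominated by positive powers.

**Step 2. Levels $n\ge N_\alpha$.** We show that these contribute $\lesssim\Psi_\alpha$. Except where stated, we use $r_n\lesssim e_n^{1+\alpha}$.

- If $T\le T_\alpha$, then $N_\alpha\ge T$. The sum is geometric and is $\lesssim MTe_{N_\alpha}^{1+\alpha}=N_\alpha$.
- If $T>T_\alpha$ and $\alpha>1$, the sum is $\lesssim M\sum_{n\ge N_\alpha}ne_n^{1+\alpha}\lesssim N_\alpha$.
- If $T>T_\alpha$ and $\alpha<1$, the terms decay geometrically on both sides of $n=T$. The sum is $\lesssim MTe_T^{1+\alpha}=\Psi_\alpha$.

Finally, let $T>T_1$ and $\alpha=1$. Levels $n\ge T$ contribute $\lesssim MH$. For the others, use $r_n=\bar e_n^{\,2}$ and $n\tau_n^2\asymp\log d$:
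$$\sum_{T_1\le n<T}n\bar e_n^{\,2}\lesssim s\Big(1+\log\frac T{T_1}\Big)+s\log d\sum_{k,j}\sum_n\frac{|\beta_{kj}|}{\tau_n}\mathbf 1\{|\beta_{kj}|\le3\tau_n\}.$$
The inner sum is geometric and bounded by an absolute constant. It is nonzero for at most $Ks$ pairs $(k,j)$. The last term is therefore $\lesssim H$, as required.

The fixed variant has no lower levels. This proves (i), with $r_n=0$ covering $\alpha=\infty$.

**Step 3. Stopping late.** For $n\ge N_\alpha$, we have $q_n/\omega_n\lesssim e_n^\alpha/\omega_n\le(N_\alpha/n)^{1/2}$. By Lemma 3.2, each test with $n\ge CN_\alpha$ continues with probability at most $1/4$. The tests are independent and the levels double, so $\mathbb EN\lesssim n_0+N_\alpha$.

Hard-margin instances belong to every class and have $r_n=0$. This proves the second bound in (iii).

**Step 4. Stopping early.** The sequence $q_n$ is nonincreasing, and $\omega_{2n}\ge\sqrt2\,\omega_n$. Lemma 3.2 gives
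$$q_n\mathbb P(N\le n)\le\sum_{\text{levels }n'\le n}q_{n'}\,\mathbb P(\text{test }n'\text{ stops})\lesssim\omega_n+1/n_0.$$
The left side is also $\lesssim e_n^\alpha$. Since $M\min(n,T)e_n\omega_n=n$, the $\omega_n$ terms at levels below $N_\alpha$ contribute $\lesssim N_\alpha$ to (6). Hence

$$R_\alpha\lesssim n_0+\Psi_\alpha+M\sum_{\text{levels }n<N_\alpha}\min(n,T)\,e_n\min\{1/n_0,e_n^\alpha\}.\tag{7}$$

If $n_0\ge N_2$, then $1/n_0\le e_{N_2}^2=\omega_{N_2}\le\omega_n$, so the last term is $\lesssim N_\alpha$. For $\alpha\le2$, we also have $N_2\le N_\alpha$. This proves (ii) for $\alpha\le2$, and inclusion of the classes covers $\alpha>2$.

For $\alpha>1$, the last term of (7) is at most
$$MH\sum_{n\ge n_0}\min\{1/(n_0e_n),\,e_n^{\alpha-1}\}.$$
The first entry grows geometrically and the second decays geometrically. They cross at $e_n=n_0^{-1/\alpha}$. The sum is therefore $\lesssim n_0^{-(\alpha-1)/\alpha}$, and it is also $\lesssim e_{n_0}^{\alpha-1}$. This proves (iii). ∎

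## D Proof of Theorem 4.1

The upper bound is Theorem 3.4(i). For the lower bound, fix an egocentric policy $\pi$. Write $R=R_\alpha(\pi)$, and let $\mathcal N$ be its number of teamwork steps.

**Step 1. Common construction.** Write $x=(1,x_1,z)$ with $z\in\mathbb R^{d-2}$, and use $N(0,1)$ noise. Set
$$\beta_1=(0,1,\theta),\qquad\beta_2=0,\qquad\beta_k=(-2,0,0)\ \text{ for }k\ge3,$$
where $\|\theta\|_0\le s-1$ and $\|\theta\|_1\le1/8$.

With probability $1-p\ge1/2$, the context is *easy*: $x_1$ is uniform on $\{\pm\frac12,\pm1\}$, and $z$ consists of independent random signs. Otherwise it is *hard*, with a law specified below.

Easy contexts have gap at least $3/8$. Given the sign of $x_1$, their second moment is block diagonal, with blocks $\left(\begin{smallmatrix}1&\pm3/4\\\pm3/4&5/8\end{smallmatrix}\right)$ and $I$. Its least eigenvalue is at least $1/26$. Each sign has overall probability at least $1/4$, so Assumption 2.3 holds.

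Any prescribed arm loses at least $3/8$ with probability at least $1/4$. Each teamwork step thus costs at least $3/32$, and

$$\mathbb E\mathcal N\le11\cdot\text{Regret}.\tag{8}$$

Call a context together with all $K$ rewards a *record*. Generate one public tape and $M$ private tapes of i.i.d. records. The $i$th teamwork step reads public record $i$. A selfish step $(t,m)$ reads record $t$ of tape $m$. This reproduces the law of the process, because the mode is chosen before the record is seen. The event $\{\mathcal N>N\}$ depends only on the seed and the first $N$ public records.

**Step 2. A family with unpredictable signs.** The second-moment calculation follows the sparse-mixture method used by Collier et al. (2017).

Choose $\gamma\in(0,1]$ and an integer $1\le r\le s-1$. Put
$$g=\gamma/8,\qquad p=\gamma^\alpha/2,\qquad\bar n=\lfloor r^2\log d/\gamma^2\rfloor,$$
and require $pr^2\le1$. For $\alpha=\infty$, take $\gamma=1$ and $p=1/2$.

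Within $z$, reserve $J=\lfloor d^{1/4}\rfloor$ blocks. Each block consists of $r$ cells of $\ell=\lfloor\sqrt d/2\rfloor$ coordinates. Draw uniformly a sign $\varepsilon$, a block $j$, and a set $S$ containing one coordinate from each cell of block $j$. Let $\theta=\varepsilon(g/r)\mathbf 1_S$.

A hard context has $x_1=0$. Its vector $z$ equals an independent random sign $\zeta_i$ throughout each block $i$, and is zero elsewhere. Arm 1 then has mean $\varepsilon g\zeta_j$, so the gap is exactly $g$. For $g\le u<h$, we have $p\le(8u)^\alpha\le(u/h)^\alpha$, so Assumption 2.2 holds.

*Claim. Any rule using at most $2\bar n$ records errs on a fresh hard context with prior-averaged probability at least $3/8$.*

Let $L_\theta$ be the likelihood ratio of $n\le2\bar n$ records relative to $\theta=0$, with the same context law. Then
$$\mathbb E_0L_\theta L_{\theta'}=(\mathbb Ee^Y)^n,\qquad Y=\langle z,\theta\rangle\langle z,\theta'\rangle,\quad|Y|\le g^2.$$
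On easy contexts, $\mathbb EY\le g^2|S\cap S'|/r^2$ and $\mathbb EY^2\le3g^4/r^2$. On hard contexts, $e^Y\le1+2g^2$. Using $e^Y\le1+Y+Y^2$ and $pr^2\le1$, we obtain
$$\mathbb Ee^Y\le1+\frac{g^2}{r^2}\big(|S\cap S'|+3\big),\qquad\text{so}\qquad\mathbb E_0L_\theta L_{\theta'}\le d^{(|S\cap S'|+3)/32}.$$

For two independent draws from the same block, $|S\cap S'|$ is binomial with parameters $(r,1/\ell)$. Hence $\mathbb E\,d^{|S\cap S'|/32}\le\exp(rd^{1/32}/\ell)\le2$ for $d\ge d_0$.

Put $W_i=\mathbb E_\theta[\varepsilon L_\theta\mathbf 1\{j=i\}]$. For any prediction $\hat a\in\{\pm1\}$, Cauchy–Schwarz gives
$$\mathbb E[\hat a\,\varepsilon\zeta_j]=\mathbb E_0\Big[\hat a\sum_i\zeta_iW_i\Big]\le\Big(\mathbb E_0\sum_iW_i^2\Big)^{1/2}\le\Big(\frac{2d^{3/32}}J\Big)^{1/2}\le\frac14$$
for $d\ge d_0$. This proves the claim.

**Lemma D.1.** *Let $N\le\bar n$ be an integer. If $\mathbb P_\theta(\mathcal N>N)\le1/8$ throughout this family, then $R\ge M\min(T,\bar n)\,gp/4$.*

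*Proof.* Fix a step $(t,m)$ with $t\le\bar n$. Let $F$ be the event that it is selfish and that at most $N$ teamwork steps precede it. This event is independent of the step's private record.

Consider the rule that follows the client on $F$ and pulls arm 2 otherwise. Besides the seed and the current private context, it uses at most $N+t-1\le2\bar n$ records. By the claim, the context is hard and the rule errs with probability at least $3p/8$.

Let $\rho$ be the prior-averaged probability that the step is teamwork. Then $\mathbb P(F^c)\le1/8+\rho$. The average regret of the step is at least
$$gp\big(\tfrac38-\tfrac18-\rho\big)+\tfrac3{32}\rho\ge gp/4,$$
because $gp\le1/16$. Summing over the steps proves the lemma. ∎

**Step 3. The polynomial terms.** By (8) and Markov's inequality, either $R\ge\bar n/88$ or Lemma D.1 applies with $N=\bar n$. Taking $\gamma=e_n$ for a real $n\ge H$ gives

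$$R\gtrsim(r/s)^2\min\{n,\ M\min(T,n)\,e_n^{1+\alpha}\}.\tag{9}$$

At $n=N_\alpha$, the minimum equals $N_\alpha$. If $\alpha<1$ and $T>T_\alpha$, take $n=T$ instead, and the minimum equals $\Psi_\alpha$.

The choice $r=1$ is always allowed. For both choices of $n$, we have $e_n\le\min(M,MT/H)^{-1/(3+\alpha)}$. Thus $r=s-1$ is allowed when $\min(M,MT/H)\ge s^{2+6/\alpha}$. For every $\alpha$, including $\infty$, the choice $\gamma=r=1$ gives $R\gtrsim\log d$.

**Step 4. The term $\log(MT)$.** Use only easy contexts. Replace $\beta_1$ by $(\frac12,0,0)$, and let $\beta_2$ be either $0$ or $(1,0,0)$. Both instances have a hard margin. Call their laws $P_1$ and $P_2$, and let $Q$ count the pulls of arm 2. Then $\mathrm{KL}(P_1,P_2)=\mathbb E_1Q/2\le R$.

The Bretagnolle–Huber inequality states that $P_1(A)+P_2(A^c)\ge\frac12e^{-\mathrm{KL}(P_1,P_2)}$ for every event $A$ (Lattimore & Szepesvári, 2020, Theorem 14.2). With $A=\{Q>MT/2\}$, it gives $2R\ge MTe^{-R}/8$. Together with $R\gtrsim1$, this yields $R\gtrsim\log(MT)$.

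Steps 3 and 4 prove the theorem except when $\alpha=1$ and $T>T_1$.

**Step 5. The term $Ms\log(T/T_1)$.** Return to Step 1 with $p=1/2$. Let hard contexts have $x_1$ uniform on $[-\frac14,\frac14]$ and $z$ made of independent signs. For $u<h$, we have $\mathbb P(\Gamma\le u)\le2u$, so the margin condition holds with $\alpha=1$.

Let $r=s-1$ and $a=1/(8r)$. Draw the first $r$ coordinates of $\theta$ independently with density $a^{-1}\cos^2(\pi v/(2a))$ on $[-a,a]$, and set the others to zero. This density has Fisher information $64\pi^2r^2$.

Fix a step $(t,m)$. Let $\mathcal G$ contain the entire public history, through the horizon, and the first $t-1$ records of tape $m$. The likelihood of $\mathcal G$ is a finite product of Gaussian densities and factors free of $\theta$. Its score for $\theta_j$ is a martingale sum of terms $z_j\xi$. By (8), the Fisher information for $\theta_j$ is at most $11R+t$, for every $\theta$.

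We use the van Trees inequality (Gill & Levit, 1995). In a regular scalar model with information at most $I$, under a $C^1$ prior that vanishes at its endpoints and has information $I_0$, every estimator has Bayes squared error at least $1/(I+I_0)$. Applying this to each coordinate, with the others fixed, gives
$$\mathbb EV\ge\frac r{t+11R+64\pi^2r^2},\qquad V:=\sum_j\operatorname{Var}(\theta_j\mid\mathcal G)\le\frac1{64}.$$

On a hard context, put $v=\langle z,\theta\rangle$ and $\bar v=\mathbb E[v\mid\mathcal G,z]$. Since $\mathbb E_{x_1}(x_1+v)_+=(\frac14+v)^2$, any selfish decision has conditional regret at least
$$\mathbb E[(\tfrac14+v)^2\mid\mathcal G,z]-(\tfrac14+\bar v)^2=\operatorname{Var}(v\mid\mathcal G,z).$$
The average of this over $z$ is $V$. A selfish step therefore costs at least $V/2$, and a teamwork step costs at least $3/32\ge V/2$. Summing over all steps gives
$$R\ge\frac{Mr}2\log\frac T{1+11R+64\pi^2r^2}.$$

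Put $y=R/(Mr)$. The denominator is at most $CT_1(1+y)$, so $T/T_1\le Ce^{3y}$. Hence $R\gtrsim Ms\log(T/T_1)$ once $T/T_1$ exceeds a constant. Below that constant, $\Psi_1\lesssim N_1$, and Step 3 suffices. ∎

## E Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** Let $\nu_0$ be the instance in Step 1 of Section D with $p=0$ and $\theta=0$. Put $N=\lceil176R_0\rceil$. By (8), $\mathbb P_{\nu_0}(\mathcal N>N)\le1/16$.

Use the family of Step 2 with $r=1$ and
$$\gamma=c\,N^{-1/\min(\alpha,2)},\qquad c=1/16.$$
Then $Np\le1/32$, $g\sqrt N\le1/16$ and $N\le\bar n$.

Under any member of the family, the first $N$ public records are all easy except with probability $Np$. Given that they are easy, their KL divergence from the records of $\nu_0$ is $Ng^2/2$. By Pinsker's inequality, the two laws of the first $N$ records are within total variation distance
$$Np+g\sqrt N/2\le1/16.$$
These records and the seed determine $\{\mathcal N>N\}$, so $\mathbb P_\theta(\mathcal N>N)\le1/8$.

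The hypothesis on $T$ gives $\min(T,\bar n)\gtrsim\gamma^{-2}$. Lemma D.1 now yields
$$R_\alpha(\pi)\gtrsim M\gamma^{\alpha-1}\gtrsim MR_0^{-(\alpha-1)/\min(\alpha,2)}.\qquad∎$$

**Proof of Theorem 4.3.** Inclusion of the classes gives $f(\alpha)\ge a$, and Theorem 4.1 gives $f(\alpha)\ge2/(1+\alpha)$. If $a=1$, this already proves $f\ge f_a$.

If $a<1$, take $a'\in(a,1)$. For all large $M$, Theorem 4.2 applies with $R_0=M^{a'}$. Letting $a'\downarrow a$ gives the third term of $f_a$.

For the converse, apply Theorem 3.4(iii) with $n_0=\lceil M^a\rceil+n_{\min}=M^{a+o(1)}$. Its first bound gives $f(\alpha)\le f_a(\alpha)$ for finite $\alpha$. Its second bound gives $f(\infty)\le\max\{a,2/(1+\alpha)\}$ for every finite $\alpha>1$, and hence $f(\infty)\le a$. The algorithm takes at least $n_0$ teamwork steps, so (8) gives $f(\infty)\ge a$. Thus $f=f_a$.

Finally, let $2\le\alpha<\alpha'\le\infty$. Optimality at $\alpha'$ forces $a\le2/(1+\alpha')<2/(1+\alpha)$. Then
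$$f(\alpha)\ge1-\frac{a(\alpha-1)}2>\frac2{1+\alpha}.\qquad∎$$
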